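# Sharp duality gap bounds for robust fractional programs with a nearly convex characteristic cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Chai proved robust strong duality for uncertain fractional programs whose robust characteristic cone is convex and weak\* closed. We determine how much duality survives when this condition fails. Let $\theta\ge1$ measure the failure of convexity on pairs of scenarios, let $\kappa\ge1$ measure the failure of closedness, and let $\Gamma$ be the largest relative duality gap over all fractional objectives. In dimension $n$ we prove $\max\{\theta,\kappa\}\le 1+\Gamma\le\kappa G_n(\theta)$, where $G_n$ is an explicit polynomial which is best possible for $\kappa=1$. In an infinite-dimensional Banach space $X$ we consider systems with $\kappa=1$ and $\theta\le1+\delta$, normalized by a fixed inner and outer ball. Let $p$ be the supremum of the types of $X^*$. If $p>1$, the worst gap is asymptotic to $\frac{p}{p-1}\,\delta\log_2(1/\delta)$ as $\delta\to0$. If $p=1$, it does not tend to zero. These results concern the Lagrangian form of the optimistic dual, and also its Wolfe form when the decision variable ranges over a bounded subset of a Banach space. We also show that the converse half of the Sun–Chai theorem needs correction, and we correct it in Banach spaces.

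**Keywords** Robust duality · Fractional programming · Duality gap · Approximate convexity · Rademacher type

**Mathematics Subject Classification** 49N15 · 90C32 · 90C46 · 46B07

## 1 Introduction

Minimizing a convex function divided by a concave one is a classical problem with a well-developed duality theory [2]. When the constraints are uncertain, robust optimization [3] imposes them for all values of the data. Beck and Ben-Tal [4] showed that, for suitable convex programs, the resulting value is the best of the dual values of the individual scenarios. This paper studies the stability of that principle.

Let $X$ and $Y$ be real separated locally convex spaces, $C\subseteq X$ a closed convex set, $S\subseteq Y$ a closed convex cone and $\mathcal V$ a nonempty set. Let $h:X\times\mathcal V\to Y$ be continuous and $S$-convex in its first variable. The robust counterpart of the uncertain fractional program is

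$$\mu=\inf_{x\in A}\frac{f(x)}{g(x)},\qquad A=\{x\in C: h(x,v)\in-S\ \ \forall v\in\mathcal V\}.\tag{RUP}$$

We call $(f,g)$ *admissible* if $f,g:X\to\mathbb R$ are continuous, $f$ is convex and nonnegative on $C$, $g$ is concave, and $g_C:=\inf_Cg>0$. We include the set $C$ because a concave function that is positive on all of $X$ is constant.

For $r\ge0$, $v\in\mathcal V$ and $\lambda$ in the dual cone $S^*$, put $L=f-rg+(\lambda h)(\cdot,v)$, where $(\lambda h)(x,v)=\langle\lambda,h(x,v)\rangle$. The optimistic Wolfe dual is

$$d_W=\sup_{x\in C,\ r\ge0,\ v,\ \lambda}\bigl\{r:\ \exists\,\xi\in\partial L(x)\text{ with }L(x)+\langle\xi,y-x\rangle\ge0\ \ \forall y\in C\bigr\},\tag{ODP}$$

with $\sup\emptyset=0$. For $C=X$ and differentiable data its constraints read $\nabla L(x)=0$ and $L(x)\ge0$, so it is the dual used in [1]. Its Lagrangian form is

$$d=\sup\{r\ge0:\ L\ge0\text{ on }C\text{ for some }v\in\mathcal V,\ \lambda\in S^*\}.$$

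The main theorem of Sun and Chai [1, Theorem 3.2], which builds on work of Jeyakumar and Li [5, 6], ties robust strong duality to the convexity and weak\* closedness of the robust characteristic cone. Later work treats uncertain ratios [7], general perturbation functions [8], unbounded uncertainty sets [9] and approximate solutions [10]. These results give conditions for duality, rather than estimates of the gap when the cone is not convex. For two-stage robust linear programs, Bertsimas, Goyal and Lu [11] bound a related gap tightly by comparing a set with its whole convex hull; see also [12]. Our Theorem 3.1 is an analogue of that result.

Convexity, however, is a condition on *pairs*. If combining two scenarios gains little, can combining all of them gain much? We answer this question, and we also repair the exact theorem. With $\theta$, $\kappa$ and $\Gamma$ as defined in Sect. 3, our contributions are the following.

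1. If $\dim X=n$, then $\max\{\theta,\kappa\}\le1+\Gamma\le\kappa G_n(\theta)$, where
$$G_n(t)=\frac{(2^{k+1}-n)\,t^k+2(n-2^k)\,t^{k+1}}{n},\qquad k=\lfloor\log_2n\rfloor .$$
For every $n\ge2$ and $\theta>1$, a linear system with $\kappa=1$ attains the upper bound (Theorems 3.3 and 4.1).
2. For normalized ("$R$-regular") systems with $\kappa=1$ and $\theta\le1+\delta$, we find the worst gap as $\delta\to0$, with its leading constant, in every infinite-dimensional Banach space. In a Hilbert space of dimension $n$, $2\le n\le\infty$, it is $\delta\log_2\min\{n,\delta^{-2}\}+O(\delta)$, uniformly in $n$ (Theorem 4.2). For such systems $\kappa=1$ is automatic if $X$ is reflexive.
3. In a Banach space, (ODP) attains the value $\mu$ for all admissible pairs if and only if the cone is convex and weak\* closed and $A$ is weakly compact (Theorem 3.2).

Our methods come from the theory of approximately convex functions. Dyadic merging gives Cholewa's logarithmic bound in the Hyers–Ulam theorem [13]. An $\varepsilon\log(1/\varepsilon)$ estimate for Lipschitz $\varepsilon$-convex functions, valid exactly in spaces of nontrivial type, is due to Casini and Papini [14]; see [15, Theorem B]. Dilworth, Howard and Roberts [15] obtained sharp exponents for approximately convex sets in spaces of type $p$ and built examples from the entropy function. The derivative $G_n'(1)$ is the Hyers–Ulam constant in dimension $n-1$ given in [15, Remark 2.9]. Related ideas occur in Kalton's work on Banach envelopes [16] and in Campbell's codes with exponential cost [17]. To our knowledge, the bounds for robust duality, their sharpness for uncertain linear systems, and the characterization in item 3 are new.

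Section 2 collects the tools. Section 3 contains a quantitative robust Farkas lemma, the exact characterization and the gap bounds. Section 4 treats linear constraints and proves sharpness.

## 2 Mathematical preliminaries

We write $\iota_D$ and $\sigma_D$ for the indicator and support functions of a set $D$, and $\varphi^*$ for the conjugate of a function $\varphi$. If $X$ is normed, $B$ is its closed unit ball. For $p>1$ we put $p'=p/(p-1)$.

We refer to $(C,S,\mathcal V,h)$ as a *system*. Throughout, $A$ is nonempty and a reference point of $A$ has been moved to the origin, so that $0\in A$.

The *scenario problem* for $v$ minimizes $f/g$ over $A_v=\{x\in C:h(x,v)\in-S\}$. A *Slater point* for it is an $x\in C$ with $h(x,v)\in-\operatorname{int}S$. Suppose that one exists and that a continuous convex $\varphi$ is nonnegative on $A_v$. Then the Lagrange multiplier theorem gives $\lambda\in S^*$ with $\varphi+(\lambda h)(\cdot,v)\ge0$ on $C$. For this theorem, the sum rule, Ekeland's principle and the following form of Fenchel duality, see [19].

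**Lemma 2.1** *Let $\varphi:X\to\mathbb R$ be continuous and convex, let $\psi$ be proper and convex, and let $\varphi+\psi\ge0$. Then some continuous affine $\ell$ satisfies $-\psi\le\ell\le\varphi$.*

The subgradient inequality gives $d_W\le d$, and evaluating $L$ on $A$ gives $d\le\mu$. The sum rule shows that

$$\text{if $L\ge0$ on $C$ and $x$ minimizes $L$ on $C$, then $(x,r,v,\lambda)$ is feasible for (ODP).}\tag{1}$$

**Lemma 2.2** *For an admissible pair, $d_W=d$ in each of the following cases:*

(a) *$X$ is a Banach space and $C$ is bounded;*

(b) *every scenario problem has a minimizer and a Slater point.*

*Proof* (a) Let $0\le r<d$. Since $g_C>0$, there are $v,\lambda$ with $m:=\inf_CL>0$. Choose $\varepsilon>0$ with $\varepsilon\operatorname{diam}C\le m$. By Ekeland's principle some $x\in C$ minimizes $L+\varepsilon\|\cdot-x\|$ on $C$. The sum rule gives $\xi\in\partial L(x)$ with $\langle\xi,y-x\rangle\ge-\varepsilon\|y-x\|\ge-m$ for all $y\in C$. Hence $r\le d_W$.

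(b) Let $x_v$ solve the scenario problem, with value $\mu_v$. Clearly $d\le\sup_v\mu_v$. For $r=\mu_v$ the multiplier theorem gives $\lambda$ with $L\ge0$ on $C$. Since $L(x_v)\le0$, (1) yields $\mu_v\le d_W$. ∎

A Banach space $E$ has *type* $p\in[1,2]$ with constant $T$ if $\mathbb E\|\sum\epsilon_iy_i\|\le T(\sum\|y_i\|^p)^{1/p}$ for all finite families in $E$, where the $\epsilon_i$ are independent uniform signs. Let $p(E)$ be the supremum of the types of $E$. Hilbert spaces have type 2 with $T=1$.

**Lemma 2.3** (Maurey, see [20]) *Let $E$ have type $p>1$ with constant $T$, and let $z$ be a convex combination of vectors $z_i$ of norm at most one. For each $m\ge1$, some average of $m$ of the $z_i$, with repetitions allowed, is within $2Tm^{-1/p'}$ of $z$.*

Indeed, for independent samples $Z_j$ from the $z_i$ with mean $z$, symmetrization gives $\mathbb E\|\sum_{j\le m}(Z_j-z)\|\le2Tm^{1/p}$.

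**Lemma 2.4** (Maurey and Pisier [21]) *Let $E$ be an infinite-dimensional Banach space and $p=p(E)$. For all $N$ and $\varepsilon>0$ there are $u_0,\dots,u_N\in E$ with*
$$\|\alpha\|_p\le\Bigl\|\sum_{i=0}^N\alpha_iu_i\Bigr\|\le(1+\varepsilon)\|\alpha\|_p\qquad(\alpha\in\mathbb R^{N+1}).\tag{2}$$

## 3 Robust duality: characterizations and gap bounds

The robust characteristic cone is

$$K=\bigcup_{v\in\mathcal V,\ \lambda\in S^*}\operatorname{epi}\bigl((\lambda h)(\cdot,v)+\iota_C\bigr)^*.$$

Thus $(x^*,s)\in K$ means that $s-x^*+(\lambda h)(\cdot,v)\ge0$ on $C$ for some $v,\lambda$. Since $\iota_A=\sup_{v,\lambda}((\lambda h)(\cdot,v)+\iota_C)$, the formula for the conjugate of a supremum [1, Lemma 2.2] gives

$$\operatorname{cl}^{w^*}\operatorname{co}K=\operatorname{epi}\sigma_A.\tag{3}$$

The best bounds on $x^*$ over $A$ that can be certified by one scenario and by finitely many scenarios are, respectively,

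$$q(x^*)=\inf\{s:(x^*,s)\in K\},\qquad \hat q(x^*)=\inf\Bigl\{\sum_{i=1}^Nq(y_i):N\ge1,\ \sum_{i=1}^Ny_i=x^*\Bigr\}.$$

Both functions are positively homogeneous and vanish at $0$. The function $\hat q$ is convex, and $0\le\sigma_A\le\hat q\le q\le\sigma_C$.

Let $\theta\ge1$, $\kappa\ge1$ and $\Gamma\ge0$ be the least constants such that

$$q(a+b)\le\theta\,(q(a)+q(b))\quad(a,b\in X^*),\qquad\qquad \hat q\le\kappa\,\sigma_A,$$

$$\mu-d\le\Gamma\,\frac{f(0)-\mu g(0)}{g_C}\quad\text{for all admissible }(f,g).\tag{4}$$

Each is $+\infty$ if no finite constant works. Convexity of $K$ implies $\theta=1$. For $g=1$, (4) compares the duality gap with the suboptimality $f(0)-\mu$ of the reference point. Whenever Lemma 2.2 applies, $d$ may be replaced by $d_W$ in (4).

The next lemma lets us recover $K$ from smooth positive objectives.

**Lemma 3.1** *If $r>0$ and $e^{-x^*}-r+(\lambda h)(\cdot,v)\ge0$ on $C$, then $(x^*,-\ln r)\in K$.*

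*Proof* If $x^*=0$, evaluation at $0$ gives $r\le1$, and the claim follows. Otherwise put $\tau=-x^*-\ln r$. Lemma 2.1 gives an affine $\ell\le r(e^\tau-1)$ with $\ell+(\lambda h)(\cdot,v)\ge0$ on $C$.

Since $\ell$ is bounded above on each level set of $\tau$, we have $\ell=a\tau+b$ for some $a,b\in\mathbb R$. Taking $\tau=0$ gives $b\le0$, and letting $\tau\to-\infty$ gives $a\ge0$. If $a=0$, the same limit gives $b\le-r$, contradicting $\ell(0)\ge-(\lambda h)(0,v)\ge0$. So $a>0$, and $\tau+(a^{-1}\lambda h)(\cdot,v)\ge0$ on $C$. ∎

**Theorem 3.1 (Robust Farkas lemma with relative error)** *For $1\le t<\infty$ the following are equivalent:*

(i) *$q\le t\sigma_A$.*

(ii) *For every continuous convex $\varphi:X\to\mathbb R$ that is nonnegative on $A$, and every $\varepsilon>0$, there are $v,\lambda$ with $\varphi+(\lambda h)(\cdot,v)\ge-(t-1)\varphi(0)-\varepsilon$ on $C$.*

(iii) *$\Gamma\le t-1$.*

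*Proof* (i)⇒(ii). Lemma 2.1 with $\psi=\iota_A$ gives $s-x^*\le\varphi$ with $\sigma_A(x^*)\le s$. In particular $s\le\varphi(0)$. By (i), $(x^*,ts+\varepsilon)\in K$. The corresponding $v,\lambda$ satisfy $\varphi+(\lambda h)(\cdot,v)\ge-(t-1)s-\varepsilon$ on $C$.

(ii)⇒(iii). Apply (ii) to $\varphi=f-\mu g$. If $0\le r<\mu-(t-1)\varphi(0)/g_C$ and $\varepsilon$ is small, then on $C$
$$f-rg+(\lambda h)(\cdot,v)\ge(\mu-r)g_C-(t-1)\varphi(0)-\varepsilon\ge0 .$$
Together with $d\ge0$, this gives $d\ge\mu-(t-1)\varphi(0)/g_C$.

(iii)⇒(i). Let $s=\sigma_A(x^*)<\infty$. For $\eta>0$ take $f=e^{-\eta x^*}$ and $g=1$. Then $\mu=e^{-\eta s}$, so $d\ge r_\eta:=1-t(1-e^{-\eta s})$, which is positive for small $\eta$. Lemma 3.1, applied for each $r\in(0,r_\eta)$, gives $q(x^*)\le-\eta^{-1}\ln r_\eta$. The right side tends to $ts$ as $\eta\to0$. ∎

We first settle the exact case.

**Theorem 3.2 (Robust strong duality)** *If $K$ is convex and weak\* closed and (RUP) has a minimizer, then (ODP) has a feasible point with $r=\mu$. If $X$ is a Banach space, the following are equivalent, with no assumption of primal attainment:*

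(i) *$K$ is convex and weak\* closed, and $A$ is weakly compact.*

(ii) *For every admissible pair, (ODP) has a feasible point with $r=\mu$.*

(iii) *The same holds for every admissible pair with $f$ Fréchet differentiable and $g=1$.*

*Proof* For the first assertion we follow [1]. By (3), $K=\operatorname{epi}\sigma_A$. Lemma 2.1 gives $s-x^*\le f-\mu g$ with $(x^*,s)\in\operatorname{epi}\sigma_A=K$. So $L\ge0$ on $C$ for $r=\mu$ and some $v,\lambda$. At a minimizer $\bar x$ we have $L(\bar x)\le0$, and (1) applies.

The sublevel sets of $f/g$ in $A$ are closed and convex, so a minimizer exists when $A$ is weakly compact. This proves (i)⇒(ii), and (ii)⇒(iii) is trivial.

Assume (iii). For differentiable $f$ and $g=1$, a feasible point of (ODP) has $\xi-\nabla f(x)\in\partial(\lambda h)(\cdot,v)(x)$. Hence
$$f(x)+\langle\nabla f(x),y-x\rangle\ge r-(\lambda h)(y,v)\ge0\qquad(y\in A).\tag{5}$$
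For $f=e^{-x^*}$, (5) shows that $s=\sigma_A(x^*)$ is finite. Then $\mu=e^{-s}$, and Lemma 3.1 gives $(x^*,s)\in K$. Thus $K=\operatorname{epi}\sigma_A$, and $A$ is bounded by the uniform boundedness principle.

Suppose that the weakly closed set $A$ is not weakly compact. Grothendieck's double limit criterion [22] gives $x_k\in A$ and a bounded sequence $(x_n^*)_{n\ge1}$ in $X^*$ such that the limits
$$a_n=\lim_k\langle x_n^*,x_k\rangle,\qquad\alpha=\lim_na_n,\qquad a_0=\lim_k\lim_n\langle x_n^*,x_k\rangle$$
exist and $\alpha\ne a_0$. Let $x_0^*$ be a weak\* cluster point of $(x_n^*)$, so that $\langle x_0^*,x_k\rangle\to a_0$. Consider the continuous convex quadratic function
$$f(x)=\sum_{n\ge0}2^{-n}(\langle x_n^*,x\rangle-a_n)^2 .$$
It has no zero, since at a zero $\langle x_0^*,x\rangle$ would equal both $\alpha$ and $a_0$. By dominated convergence, for every $x$,
$$f(x)+\langle\nabla f(x),x_k-x\rangle\longrightarrow f(x)-2f(x)<0 .$$
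This contradicts (5). ∎

**Remark 3.1** Theorem 3.2 of [1] takes $C=X$ and states an equivalence with the cone condition alone, under a standing assumption that minimizers exist. If duality is required only for objectives that attain their minimum, the cone condition is not necessary. Take $X=\mathbb R^2$, $S=\mathbb R_+$, $\mathcal V=\mathbb R$ and
$$h(x,v)=e^v(1+x_1-v)-x_2-1 .$$
Then $A=\{x_2\ge e^{x_1}-1\}$. At a boundary point $x$, the scenario $v=x_1$ is active and its gradient generates the normal cone. So strong duality holds whenever the minimum is attained. Yet $((0,-1),1)\in\operatorname{epi}\sigma_A\setminus K$. This is the distinction between total and strong duality studied in [18].

If duality is instead required for all objectives, the cone condition is not sufficient, as $X=\mathbb R$, $h\equiv-1$, $f(x)=e^x$, $g=1$ shows.

We turn to cones that need not be convex or closed. Note that $G_{2^k}(t)=t^k$ and $G_n(t)\le t^{\lceil\log_2n\rceil}$ for $t\ge1$. For $n\ge2$, $G_n$ is strictly increasing on $[1,\infty)$.

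**Proposition 3.1** *If $\theta<\infty$, then $q(y_1+\dots+y_n)\le G_n(\theta)\sum_iq(y_i)$ for all $y_1,\dots,y_n\in X^*$.*

*Proof* Take the complete binary tree of depth $k=\lfloor\log_2n\rfloor$ and split $n-2^k$ of its leaves. The new tree has $2^{k+1}-n$ leaves of depth $k$ and $2(n-2^k)$ of depth $k+1$. Assign the $y_i$ to the leaves, with $y_i$ at depth $m_i$. Adding along the tree gives $q(\sum y_i)\le\sum\theta^{m_i}q(y_i)$. Now average over the $n$ cyclic shifts of the assignment. ∎

**Proposition 3.2** *We have $\kappa=1$ if $\operatorname{co}K$ is weak\* closed, or if $X$ is a reflexive Banach space and $q\le R\|\cdot\|$ for some $R$.*

*Proof* We have $\operatorname{co}K\subseteq\operatorname{epi}\hat q$. In the second case $\hat q$ is convex and bounded on the unit ball, hence norm continuous, so its epigraph is weak\* closed by reflexivity. In both cases (3) gives $\operatorname{epi}\sigma_A\subseteq\operatorname{epi}\hat q$. ∎

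A system on a Banach space is called *$R$-regular* if
$$B\subseteq A\qquad\text{and}\qquad q\le R\|\cdot\| .$$
The second condition holds if $C\subseteq RB$. By the multiplier theorem it also holds if some scenario has a Slater point and $A_v\subseteq RB$, which allows $C=X$. For $R$-regular systems, Theorem 3.1 gives the trivial bound $\Gamma\le R-1$.

**Theorem 3.3 (Stability of robust duality)**

(a) *Every system satisfies $\max\{\theta,\kappa\}\le1+\Gamma$.*

(b) *If $\dim X=n<\infty$ and $\theta,\kappa$ are finite, then $1+\Gamma\le\kappa\,G_n(\theta)$.*

(c) *Let $X$ be a Banach space whose dual has type $p>1$ with constant $T$. Every $R$-regular system satisfies*
$$1+\Gamma\le\kappa\theta\bigl(\theta^j+2TR\,2^{-j/p'}\bigr)\qquad(j=0,1,2,\dots).\tag{6}$$
*If moreover $\kappa=1$ and $\theta\le1+\delta$ with $0<\delta\le\frac12$, then*
$$\Gamma\le p'\delta\log_2(1/\delta)+c\,\delta,$$
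*where $c$ depends only on $p$, $T$ and $R$.*

*Proof* (a) Let $t=1+\Gamma<\infty$. By Theorem 3.1, $\hat q\le q\le t\sigma_A$, and
$$q(a+b)\le t(\sigma_A(a)+\sigma_A(b))\le t(q(a)+q(b)).$$

(b) Let $x^*=\sum_{i=1}^Ny_i$ with all $q(y_i)$ finite. The linear program
$$\min\Bigl\{\sum\alpha_iq(y_i):\ \alpha\ge0,\ \sum\alpha_iy_i=x^*\Bigr\}$$
is feasible and bounded below. So it has an optimal solution with at most $n$ nonzero entries. Proposition 3.1 gives $q(x^*)\le G_n(\theta)\sum q(y_i)$. Hence $q\le G_n(\theta)\hat q\le\kappa G_n(\theta)\sigma_A$, and Theorem 3.1 applies.

(c) By (a), $\theta$ and $\kappa$ are finite. Let $0\ne x^*=\sum y_i$ with all $y_i\ne0$, and put $s=\sum q(y_i)$. Regularity gives $\|y_i\|\le q(y_i)<\infty$. So the vectors $z_i=y_i/q(y_i)$ satisfy $\|z_i\|\le1=q(z_i)$, and $x^*/s$ lies in their convex hull.

Lemma 2.3 gives an average $z$ of $2^j$ of them with $\|x^*/s-z\|\le2T2^{-j/p'}$. Proposition 3.1 gives $q(z)\le\theta^j$. Therefore
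$$q(x^*/s)\le\theta\bigl(q(z)+q(x^*/s-z)\bigr)\le\theta\bigl(\theta^j+2TR2^{-j/p'}\bigr).$$
Multiplying by $s$, taking the infimum over decompositions, and using $\hat q\le\kappa\sigma_A$ and Theorem 3.1, we obtain (6).

For $0\le J\le p'\log_2(1/\delta)+2$, the quantity $\delta J$ is bounded and $(\delta J)^2=O(\delta)$. Hence
$$(1+\delta)^J\le e^{\delta J}\le1+\delta J+O(\delta),\tag{7}$$
with a constant depending only on $p$. The last assertion follows from (6) with $j=\lceil p'\log_2(1/\delta)\rceil$ and (7) with $J=j+1$. ∎

**Corollary 3.1** *Let $\dim X=n<\infty$, let $C$ be bounded and let $\theta<\infty$. Then every admissible pair satisfies*
$$0\le\mu-d_W\le\bigl(G_n(\theta)-1\bigr)\frac{f(0)-\mu g(0)}{g_C}.$$

*Proof* Since $q\le\sigma_C$, Proposition 3.2 gives $\kappa=1$. Apply Theorem 3.3(b) and Lemma 2.2(a). ∎

This corollary needs no Slater point, no closedness of $K$ and no topology on $\mathcal V$.

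## 4 Linear constraints under coupled uncertainty

In this section $S=\mathbb R^N_+$ and $h_i(x,v)=\langle a_i(v),x\rangle-1$. We first bound $\theta$ directly from the data. Combined with Theorem 3.3, this gives gap bounds that do not depend on the number of constraints.

**Proposition 4.1** *Let $t\ge1$. Suppose that for all $v,v'\in\mathcal V$ and $\tau\in[0,1]^N$ there is $v''\in\mathcal V$ with*
$$t\,a_i(v'')=\tau_ia_i(v)+(1-\tau_i)a_i(v')\qquad(i=1,\dots,N).$$
*Then $\theta\le t$.*

*Proof* Let $(x^*,s),(y^*,s')\in K$ be certified by $(v,\lambda)$ and $(v',\lambda')$. Evaluation at $0$ gives $\Lambda:=\sum(\lambda_i+\lambda_i')\le s+s'$. Choose $\tau$ with $\tau_i(\lambda_i+\lambda'_i)=\lambda_i$, and put $\lambda''=t(\lambda+\lambda')$. Then
$$(\lambda''h)(\cdot,v'')=(\lambda h)(\cdot,v)+(\lambda'h)(\cdot,v')-(t-1)\Lambda .$$
Hence $(x^*+y^*,t(s+s'))\in K$. ∎

Our extremal systems share one form. Let $X$ be a Banach space, let $R>1$, and let $z_1,\dots,z_N\in X^*$ have norm at most one. Let $\mathcal V\subseteq[0,1]^N$ contain the unit coordinate vectors, and put
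$$C=RB,\qquad h_i(x,v)=v_i\langle z_i,x\rangle-1.\tag{8}$$
Then $A=\{x\in RB:\langle z_i,x\rangle\le1\ \forall i\}$, the system is $R$-regular, and $d_W=d$. Moreover,
$$q(x^*)=\inf_{v\in\mathcal V,\ \lambda\ge0}\Bigl\{\sum\lambda_i+R\Bigl\|x^*-\sum\lambda_iv_iz_i\Bigr\|\Bigr\}.\tag{9}$$

In particular $q(z_i)\le1$. The origin is a Slater point for the inequalities $\langle z_i,x\rangle\le1$. So for each $x^*$ there is $\lambda\ge0$ with
$$\sigma_A(x^*)\ge\sum\lambda_i+R\Bigl\|x^*-\sum\lambda_iz_i\Bigr\|\ge\hat q(x^*),$$
which shows that $\kappa=1$.

The mean $\bar z=\frac1N\sum z_i$ has $\sigma_A(\bar z)\le1$, so Theorem 3.1 gives
$$1+\Gamma\ge q(\bar z).\tag{10}$$

Finally, suppose that $R\|\sum\alpha_iz_i\|\ge\rho\|\alpha\|_1$ for all $\alpha$, where $\rho>0$. With the convention $1/0=\infty$, we have $\lambda_i+\rho|\frac1N-\lambda_iv_i|\ge\frac1N\min\{1/v_i,\rho\}$. So (9) and (10) give
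$$1+\Gamma\ge\inf_{v\in\mathcal V}\frac1N\sum_{i=1}^N\min\{1/v_i,\rho\}.\tag{11}$$

### 4.1 Unions of interval uncertainty sets

**Theorem 4.1** *For all $n\ge2$ and $t>1$ there is a system of the form (8) on $\mathbb R^n$, with $\mathcal V$ compact, such that $\kappa=1$, $\theta=t$ and $1+\Gamma=G_n(t)$.*

*Proof* Take $X=\ell_\infty^n$, $N=n$ and $R=nG_n(t)$, and let the $z_i$ be the coordinate functionals. Let $\mathcal V$ be the union of the boxes $\prod_i[0,t^{-m_i}]$ over all $m\in\{0,1,\dots,\infty\}^n$ satisfying Kraft's inequality $\sum2^{-m_i}\le1$. This set is compact and contains the unit coordinate vectors.

If $m$ and $m'$ satisfy Kraft's inequality, so does $(1+\min\{m_i,m_i'\})_i$. Hence every coordinatewise convex combination of two points of $\mathcal V$ lies in $t\mathcal V$. Proposition 4.1 gives $\theta\le t$.

We apply (11) with $\rho=R$. Let $v$ lie in the box indexed by $m$. If some $1/v_i\ge R$, the average in (11) is at least $R/n=G_n(t)$. Otherwise all $m_i$ are finite, and the average is at least $\frac1n\sum t^{m_i}$.

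Now $t^j$ is a decreasing convex function of $2^{-j}$. Its secant through $j=k$ and $j=k+1$, where $k=\lfloor\log_2n\rfloor$, gives $\alpha\in\mathbb R$ and $\beta>0$ with
$$t^j\ge\alpha-\beta2^{-j}\quad\text{for all integers }j,$$
with equality at $k$ and $k+1$. Therefore $\sum t^{m_i}\ge n\alpha-\beta$. The leaf depths in Proposition 3.1 lie in $\{k,k+1\}$ and have Kraft sum one, so $n\alpha-\beta=nG_n(t)$.

Together with Theorem 3.3(b), this gives $G_n(t)\le1+\Gamma\le G_n(\theta)\le G_n(t)$. Strict monotonicity of $G_n$ gives $\theta=t$. ∎

### 4.2 Ball uncertainty

For a Banach space $X$ and $R>1$, define
$$\omega(\delta)=\sup\{\Gamma:\ \text{the system on $X$ is $R$-regular},\ \kappa=1,\ \theta\le1+\delta\}.$$
For lower bounds we use (8) with
$$\mathcal V=\Bigl\{v\in\mathbb R_+^N:\sum v_i^{1/\gamma}\le1\Bigr\},\qquad\gamma=\log_2(1+\delta).\tag{12}$$
This set is compact, and it is convex for $\delta\le1$. For $v,v'\in\mathcal V$ we have $\sum\max\{v_i,v_i'\}^{1/\gamma}\le2=(1+\delta)^{1/\gamma}$. So Proposition 4.1 gives $\theta\le1+\delta$.

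**Proposition 4.2** *Let $1<p\le2$, $N\ge1$ and $\varepsilon=R^{1/3}-1$. Suppose that $u_0,\dots,u_N\in X^*$ satisfy (2). Then*
$$\omega(\delta)\ge\delta\log_2\min\{N,\delta^{-p'}\}-c\,\delta\qquad(0<\delta\le\tfrac12),$$
*where $c$ depends only on $p$ and $R$.*

*Proof* Use (8) and (12) with $z_i=(u_0+\varepsilon u_i)/(1+\varepsilon)^2$, which have norm at most one. Put
$$M=\min\{N,\delta^{-p'}\},\qquad\nu=M^{-1/p'}\in[\delta,1],\qquad b=\frac{\varepsilon^2}{1+2\varepsilon}.$$
Fix $v\in\mathcal V$ and $\lambda\ge0$, and let $Q$ be the expression in braces in (9) for $x^*=\bar z$. Write
$$y_i=\lambda_iv_i,\qquad a=\sum y_i,\qquad D=\bigl\|y-(\tfrac1N,\dots,\tfrac1N)\bigr\|_p .$$
By (2) and the identity $2b+b/\varepsilon=\varepsilon$,
$$R\Bigl\|\bar z-\sum y_iz_i\Bigr\|\ge(1+\varepsilon)\max\{|1-a|,\varepsilon D\}\ge(1+b)|1-a|+b\,(D+|1-a|).\tag{13}$$

If $a=0$, then $Q\ge1+b$. Suppose $a>0$, and put $\pi=y/a$ and $\eta=\|\pi\|_p\le1$. Since $D\ge a\eta-N^{-1/p'}\ge a\eta-\nu$ and $\nu\le1$,
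$$D+|1-a|\ge a(\eta-\nu)_+.\tag{14}$$

In the next display the sums run over the indices with $\pi_i>0$. We use in turn $1/v_i\ge1+\ln(1/v_i)$, Gibbs' inequality with $\sum v_i^{1/\gamma}\le1$, and Jensen's inequality $\sum\pi_i\ln\pi_i^{p-1}\le\ln\sum\pi_i^p$:
$$\frac1a\sum\lambda_i=\sum\frac{\pi_i}{v_i}\ge1+\sum\pi_i\ln\frac1{v_i}\ge1+\gamma\sum\pi_i\ln\frac1{\pi_i}\ge1+\gamma p'\ln\frac1\eta.\tag{15}$$

Set $\Phi=\gamma p'\ln(1/\eta)+b(\eta-\nu)_+\ge0$. By (13)–(15) and $a+|1-a|\ge1$,
$$Q\ge a(1+\Phi)+(1+b)|1-a|\ge1+\min\{\Phi,b\}.$$

Write $\eta=s\nu$. If $s\le1$, then $\Phi\ge\gamma\ln M$. If $s>1$, then $\gamma\le2\delta$ and $\nu\ge\delta$ give
$$\Phi\ge\gamma\ln M-c_1\delta,\qquad c_1=\sup_{s\ge1}\bigl(2p'\ln s-b(s-1)\bigr)\in[0,\infty).$$
By (10), therefore, $\Gamma\ge\min\{b,\ \gamma\ln M-c_1\delta\}$.

Finally, put $w=\delta\log_2M\le p'\delta\log_2(1/\delta)$. Then $\gamma\ln M=\ln(1+\delta)\log_2M\ge w-\delta w/2$, and $b\ge w-w^2/b$. Both $\delta w$ and $w^2$ are $O(\delta)$, with constants depending only on $p$. Hence $\Gamma\ge w-c\delta$. ∎

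**Theorem 4.2** *Let $X$ be a Banach space and $R>1$.*

(a) *If $\dim X=\infty$ and $p=p(X^*)>1$, then*
$$\lim_{\delta\downarrow0}\frac{\omega(\delta)}{\delta\log_2(1/\delta)}=\frac p{p-1}.$$

(b) *If $\dim X=\infty$ and $p(X^*)=1$, then $\omega(\delta)=R-1$ for every $\delta>0$.*

(c) *If $X$ is a Hilbert space of dimension $n$, $2\le n\le\infty$, then*
$$\bigl|\omega(\delta)-\delta\log_2\min\{n,\delta^{-2}\}\bigr|\le c\,\delta\qquad(0<\delta\le\tfrac12),$$
*where $c$ depends only on $R$.*

*These statements remain true if the supremum defining $\omega$ is restricted to the systems (8), (12), for which $d_W=d$.*

*Proof* (a) Lemma 2.4 and Proposition 4.2, with $N\ge\delta^{-p'}$, show that the lower limit is at least $p'$. For each $p_1\in(1,p)$ the space $X^*$ has type $p_1$, so Theorem 3.3(c) bounds the upper limit by $p_1'$. Let $p_1\uparrow p$.

(b) Take $u_i$ from Lemma 2.4 and put $z_i=u_i/(1+\varepsilon)$. Then (11) holds with $\rho=R/(1+\varepsilon)$. A point of the set (12) has at most $\rho^{1/\gamma}$ coordinates larger than $1/\rho$. Hence $1+\Gamma\ge\rho(1-\rho^{1/\gamma}/N)$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\omega(\delta)\ge R-1$. The reverse inequality is the trivial bound.

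(c) For the lower bound, apply Proposition 4.2 with $p=2$ to orthonormal vectors. Take $N=n-1\ge n/2$ if $n$ is finite, and $N\ge\delta^{-2}$ otherwise. For the upper bound, use Theorem 3.3(c) if $n>\delta^{-2}$. If $n\le\delta^{-2}$, use Theorem 3.3(b) and (7) with $J=\lceil\log_2n\rceil$. ∎

For example, the limit in (a) is $\max\{2,s\}$ for $X=L^s[0,1]$ with $1<s<\infty$. The spaces $L^1[0,1]$ and $C[0,1]$ fall under (b). We can now identify the spaces in which $\theta$ alone controls the gap.

**Corollary 4.1** *Let $X$ be a Banach space and $R>1$. The following are equivalent:*

(i) *For each $\varepsilon>0$ there is $\delta>0$ such that every $R$-regular system on $X$ with $\theta\le1+\delta$ has $\Gamma\le\varepsilon$.*

(ii) *$X$ is reflexive and $p(X^*)>1$.*

*Proof* Proposition 3.2 and Theorem 3.3(c) give (ii)⇒(i). If $p(X^*)=1$, then $X$ is infinite-dimensional and (i) fails by Theorem 4.2(b).

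Suppose that $X$ is not reflexive, and choose $x^{**}\in X^{**}\setminus X$ of norm one. Take $C=X$, $S=\mathbb R_+$, $h(x,v)=\langle v,x\rangle-1$ and
$$\mathcal V=\{v\in X^*:\|v\|\le1,\ x^{**}(v)\le1/R\}.$$
Then $q=\max\{\|\cdot\|,Rx^{**}\}$, so the system is $R$-regular and $\theta=1$. If (i) held, we would have $\Gamma=0$. Then $q=\sigma_A$, and $\mathcal V=\{q\le1\}$ would be weak\* closed.

By the Krein–Šmulian theorem, some net $(v_\alpha)$ in the unit ball of $\ker x^{**}$ converges weak\* to a point $v$ with $x^{**}(v)\ne0$. Changing signs, we may assume $x^{**}(v)>0$. Choose $u$ with $\|u\|\le1$ and $\tau\in(0,1)$ such that $\tau x^{**}(u)=1/R$. The points $\tau u+(1-\tau)v_\alpha$ lie in $\mathcal V$ and their limit does not, a contradiction. ∎

## 5 Conclusions

The cone condition of [1] is the exact case of a quantitative principle. When $\kappa=1$, the gain from combining two scenarios controls the robust duality gap of every admissible fractional objective. In dimension $n$ the optimal bound is $G_n(\theta)-1$. For $R$-regular systems in a Banach space, a bound that vanishes as $\theta\to1$ exists precisely when $X^*$ has nontrivial type, and in infinite dimensions its leading constant is $p(X^*)/(p(X^*)-1)$. Uncertain linear inequalities already show that these bounds are sharp.

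We leave two questions open. The first is whether the bound $\kappa G_n(\theta)$ is optimal when $\kappa>1$. The second is to characterize when $d_W=d$ outside the cases of Lemma 2.2; without that equality, our upper bounds apply only to the Lagrangian form of the dual.
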